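\documentclass[final]{siamltex}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\sym}{\mathbf{sym}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\rng}[2]{#1\mathord{:}#2}

\title{Symmetric Embeddings and Tensor Singular Values: A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A singular value $\sigma$ of a matrix $A$ supplies the eigenvalues $\pm\sigma$ of the
symmetric matrix $\sym(A)=[\,0\;A\,;\,A^{T}\;0\,]$, as one multiplication shows.
Ragnarsson and Van Loan extended this fact to real tensors of order $d\geq 2$: stacking the
unit singular vectors of $\cA$, with signs and a factor $1/\sqrt{d}$, gives eigenvectors of
$\sym(\cA)$ with eigenvalues $\pm\, d!\,\sigma/\sqrt{d^{d}}$. We prove their theorem by one
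multiplication as well. After the modes of $\cA$ are given disjoint index ranges, it is
enough to count how often an entry of $\cA$ occurs in a slice of $\sym(\cA)$. The proof
starts from the definitions and uses no derivatives and no lemmas on block tensors or
unfoldings. It covers $\sigma=0$, and the same count gives the converse for nonzero
eigenvalues.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{SYMMETRIC EMBEDDINGS}{A COUNTING PROOF}

\section{Introduction}

Suppose $A\in\RR^{n_1\times n_2}$, $Av=\sigma u$, and $A^{T}u=\sigma v$. The link between
the singular values of $A$ and the eigenvalues of its symmetric embedding is the calculation
\begin{equation}\label{matrix}
\left[\begin{array}{cc} 0 & A\\ A^{T} & 0\end{array}\right]
\left[\begin{array}{r} u\\ \pm v\end{array}\right]
\;=\;
\left[\begin{array}{c} \pm Av\\ A^{T}u\end{array}\right]
\;=\;
\pm\sigma\left[\begin{array}{r} u\\ \pm v\end{array}\right].
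\end{equation}
Ragnarsson and Van Loan \cite{rvl} define a symmetric embedding $\sym(\cA)$ for a real
tensor $\cA$ of any order $d\geq 2$. Their main result \cite[Theorem 4.7]{rvl} generalizes
(\ref{matrix}), with singular values understood as in Lim \cite{lim} and eigenvalues as the
Z-eigenvalues of Qi \cite{qi}. They reach it through summation formulas for block tensors
and the gradients of multilinear Rayleigh quotients. Later work on the embedding includes
Nikiforov's study of spectral $p$-norms \cite{nik} and a complex version by Zhang, Ni, and
Zhang \cite{znz}.

Our aim is a proof as direct as (\ref{matrix}). The embedding is defined in \S2 and the
theorem is proved in \S3.2. These two steps make up the whole argument. The converse for
nonzero eigenvalues is in \S3.3, and \S4 compares the proof with earlier ones. Two ideas are
borrowed. Describing $\sym(\cA)$ entry by entry goes back to Nikiforov \cite[\S2.6]{nik}.
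Collecting the $(d-1)!$ orderings of a set of indices into one term is how Cooper and Dutle
\cite[\S3]{cd} write the eigenvalue equations of a uniform hypergraph.

The order-3 case shows what happens. Let $\cA$ be $4\times3\times2$, and number its three
modes $\rng{1}{4}$, $\rng{5}{7}$, and $\rng{8}{9}$. The $9\times9\times9$ tensor
$\cC=\sym(\cA)$ then holds six copies of each entry $\cA(i,j,k)$, at the six orderings of
$(i,j,k)$, and is zero elsewhere. Two of the six orderings begin with $i$. If $u$, $v$, and
$w$ are unit singular vectors for $\sigma$, numbered in the same way, and
$x=[\,u\,;\,v\,;\,w\,]/\sqrt{3}$, then for $i=\rng{1}{4}$
\[
\sum_{j,k=1}^{9}\cC(i,j,k)\,x(j)x(k)
\;=\;\frac{2}{3}\sum_{j=5}^{7}\sum_{k=8}^{9}\cA(i,j,k)\,v(j)w(k)
\;=\;\frac{2}{3}\,\sigma u(i)
\;=\;\frac{2\sigma}{\sqrt{3}}\,x(i).
\]
The other two ranges behave alike, so $x$ is an eigenvector with eigenvalue
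$2\sigma/\sqrt{3}=3!\,\sigma/\sqrt{3^{3}}$.

\section{The Symmetric Embedding}

Let $\cA\in\RR^{n_1\times\cdots\times n_d}$ with $d\geq2$, and set $N=n_1+\cdots+n_d$.
Split $\rng{1}{N}$ into consecutive ranges $\br_1,\ldots,\br_d$ of lengths
$n_1,\ldots,n_d$. We adopt one convention throughout:
\begin{quote}
Mode $k$ of $\cA$, and any vector $u_k\in\RR^{n_k}$ attached to that mode, is indexed by
$\br_k$ rather than by $\rng{1}{n_k}$.
\end{quote}
Thus the entries of $\cA$ are $\cA(\bj)$, where $\bj=[j_1,\ldots,j_d]$ and $j_m\in\br_m$
for $m=\rng{1}{d}$. The symbol $\bj$ always denotes an index vector of this kind.

For a permutation $\bp$ of $\rng{1}{d}$, the transpose $\cA^{<\bp>}$ is defined by
$\cA^{<\bp>}(j_{p_1},\ldots,j_{p_d})=\cA(\bj)$. In \cite[\S2.3]{rvl}, the embedding
$\cC=\sym(\cA)\in\RR^{N\times\cdots\times N}$ is defined by placing $\cA^{<\bp>}$ in the
block $\br_{p_1}\times\cdots\times\br_{p_d}$ for every permutation $\bp$, and zeros in the
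remaining blocks. Under our convention an entry has the same subscripts in $\cA^{<\bp>}$ as
in $\cC$, so the definition reads
\begin{equation}\label{rule}
\cC(j_{p_1},\ldots,j_{p_d})\;=\;\cA(\bj)\quad\mbox{for all $\bj$ and $\bp$},
\qquad\mbox{all other entries zero.}
\end{equation}
Different pairs $(\bj,\bp)$ give different positions because the ranges are disjoint. In
words, each entry of $\cA$ is copied once to every ordering of its subscripts. In
particular, $\cC$ is symmetric.

\section{Singular Values and Eigenvalues}

\subsection{The Defining Equations}

We state Definitions 4.2 and 4.4 of \cite{rvl} component by component. In the notation of
that paper, the two systems are $\cA_{(k)}\tilde{u}_k=\sigma u_k$ and
$\cC_{(1)}x^{\otimes(d-1)}=\lambda x$.

\medskip

\begin{definition}
A real number $\sigma$ is a \emph{singular value} of $\cA$, with \emph{singular vectors}
$u_k\in\RR^{n_k}$ of unit 2-norm, if
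\begin{equation}\label{sv}
\sum_{\bj\,:\,j_k=i}\cA(\bj)\prod_{m\neq k}u_m(j_m)\;=\;\sigma\,u_k(i)
\qquad k=\rng{1}{d},\quad i\in\br_k .
\end{equation}
A real number $\lambda$ is an \emph{eigenvalue} of $\cC$, with \emph{eigenvector}
$x\in\RR^{N}$ of unit 2-norm, if
\begin{equation}\label{ev}
\sum_{i_2,\ldots,i_d=1}^{N}\cC(i,i_2,\ldots,i_d)\,x(i_2)\cdots x(i_d)\;=\;\lambda\,x(i)
\qquad i=\rng{1}{N}.
\end{equation}
\end{definition}

\subsection{From Singular Vectors to Eigenvectors}

The following is \cite[Theorem 4.7]{rvl}, without its restrictions $\sigma\neq0$ and
$\alpha_1=1$.

\medskip

\begin{theorem}\label{main}
Let $d\geq 2$ and let $\sigma$ be a singular value of
$\cA\in\RR^{n_1\times\cdots\times n_d}$ with unit singular vectors $u_1,\ldots,u_d$. For
every choice of signs $\alpha_1,\ldots,\alpha_d\in\{1,-1\}$,
\[
x\;=\;\frac{1}{\sqrt{d}}
\left[\begin{array}{c}\alpha_1u_1\\ \vdots\\ \alpha_du_d\end{array}\right]
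\]
is an eigenvector of $\cC=\sym(\cA)$ with eigenvalue
\[
\lambda\;=\;\alpha_1\cdots\alpha_d\,\frac{d!}{\sqrt{d^{d}}}\,\sigma .
\]
\end{theorem}

\begin{proof}
Put $c_m=\alpha_m/\sqrt{d}$. Then $x$ is a unit vector, $x(j_m)=c_mu_m(j_m)$, and
$\lambda=d!\,c_1\cdots c_d\,\sigma$. Fix $k$ and $i\in\br_k$. By (\ref{rule}), the slice
$\cC(i,:,\ldots,:)$ consists of zeros and of the entries $\cA(\bj)$ with $j_k=i$, each
copied once for each of the $(d-1)!$ orderings of its other subscripts. In (\ref{ev}) all
these copies are multiplied by the same number $\prod_{m\neq k}x(j_m)$. Hence
\begin{align}
\sum_{i_2,\ldots,i_d=1}^{N}\cC(i,i_2,\ldots,i_d)\,x(i_2)\cdots x(i_d)
&\;=\;(d-1)!\sum_{\bj\,:\,j_k=i}\cA(\bj)\prod_{m\neq k}x(j_m)\label{count}\\
&\;=\;(d-1)!\,\Big(\prod_{m\neq k}c_m\Big)\,\sigma\,u_k(i)\nonumber\\
&\;=\;d!\,c_1\cdots c_d\,\sigma\cdot c_ku_k(i)\;=\;\lambda\,x(i),\nonumber
\end{align}
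where the second line uses (\ref{sv}) and the third uses $d\,c_k^{2}=1$.
\end{proof}

\subsection{From Eigenvectors to Singular Vectors}

The count behind (\ref{count}) is valid for every $x\in\RR^{N}$. It therefore also shows
that Theorem \ref{main} accounts for all eigenpairs with $\lambda\neq 0$; compare
\cite[Corollary 4.6]{rvl}.

\medskip

\begin{corollary}
If $x=[\,v_1\,;\,\ldots\,;\,v_d\,]$, with $v_k\in\RR^{n_k}$, is a unit eigenvector of
$\sym(\cA)$ with eigenvalue $\lambda\neq0$, then the vectors $u_k=\sqrt{d}\,v_k$ are unit
singular vectors of $\cA$ with singular value $\sigma=\lambda\sqrt{d^{d}}/d!$.
\end{corollary}

\medskip

\begin{proof}
By (\ref{ev}) and (\ref{count}), for $i\in\br_k$ we have
\begin{equation}\label{back}
(d-1)!\sum_{\bj\,:\,j_k=i}\cA(\bj)\prod_{m\neq k}v_m(j_m)\;=\;\lambda\,v_k(i).
\end{equation}
Multiply by $v_k(i)$ and sum over $i\in\br_k$. The right side becomes
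$\lambda\|v_k\|_2^{2}$, and the left side becomes
$(d-1)!\sum_{\bj}\cA(\bj)\,v_1(j_1)\cdots v_d(j_d)$, which does not depend on $k$. Since
$\lambda\neq0$ and $\|x\|_2=1$, each $\|v_k\|_2^{2}$ equals $1/d$. Substituting
$v_m=u_m/\sqrt{d}$ in (\ref{back}) gives (\ref{sv}) with the stated $\sigma$.
\end{proof}

\medskip

\noindent
The hypothesis $\lambda\neq0$ is needed. If $d\geq3$, then (\ref{count}) shows that every
unit vector supported in $\br_1$ is an eigenvector with eigenvalue zero, although its other
subvectors vanish.

\section{Relation to Earlier Proofs}

The proof in \cite{rvl} establishes the symmetry of $\cC$ (Lemmas 2.1 and 2.2), three
summation formulas (Lemmas 3.1--3.3), and two gradient formulas (Theorems 4.3 and 4.5). It
then makes one calculation to show that $x$ is stationary and another to find $\lambda$.
Our equation (\ref{count}) is the componentwise form of their equation (3.10), so the
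identity itself is theirs. They derive it by contracting with a coordinate vector, splitting
the sum over blocks, undoing the transposition within each block, passing to an unfolding,
and counting the blocks that survive. With disjoint index ranges there is no transposition
to undo and only the count is left. Substituting directly into (\ref{count}) then gives the
eigenvector and the eigenvalue together, so the gradients are not needed.

The shortest other route we know can be assembled from \cite{nik}. In the proof of Theorem
16 there, a sum over the nonzero blocks gives, for $x=[\,v_1\,;\,\ldots\,;\,v_d\,]$,
\[
\sum_{i_1,\ldots,i_d=1}^{N}\cC(i_1,\ldots,i_d)\,x(i_1)\cdots x(i_d)
\;=\;d!\sum_{\bj}\cA(\bj)\,v_1(j_1)\cdots v_d(j_d).
\]
Nikiforov applies this identity to extremal values. To obtain Theorem \ref{main} from it,
one differentiates the right side, differentiates the left side using the symmetry of $\cC$
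\cite[equation (7)]{nik}, and substitutes the singular vectors. That route counts orderings
to get a scalar identity and then needs two differentiations to reach (\ref{count}). Fixing
the first subscript before counting reaches (\ref{count}) at once.

\section{Conclusions}

Once the modes of $\cA$ have disjoint index ranges, the eigenvalue equations of $\sym(\cA)$
and the singular value equations of $\cA$ have the same left-hand sides, up to the factor
$(d-1)!$. The correspondence between their solutions is then a rescaling, and the constant
$d!/\sqrt{d^{d}}$ comes from that factor and the normalization of $x$. For $d=2$ the proof
of Theorem \ref{main} is the calculation (\ref{matrix}).

\end{document}
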